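# POLICY GRADIENT CONVERGENCE IN THE LQR FOR DEEP RELU POLICIES FROM EVERY INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper proves that policy gradient with an increasing discount factor solves the undiscounted Linear-Quadratic Regulator (LQR) when the policy is a ReLU network with a linear skip connection. The state dimension, depth, widths and initial weights are arbitrary, and every layer is trained. Agazzi and Chen [1] obtained convergence from an arbitrary initialization for linear policies and posed the ReLU case as an open problem. We give two answers. The first uses weight decay, and needs a number of discount updates that depends on neither the initialization nor the network. The second uses Gaussian exploration and no regularization.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_S^2=x^\intercal Sx$. A collection of parameters has the Euclidean norm of all its entries. The symbols $\varrho$, $\operatorname{cond}$ and $\operatorname{Lip}$ denote spectral radius, condition number and Lipschitz constant. We set $0^0=1$.

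### 1.1. Preliminaries and Background.

#### 1.1.1. *The Linear-Quadratic Regulator.*

Let $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $(A,B)$ stabilizable. Let $r(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$, and assume $\mathbb E[x_0x_0^\intercal]=I$. For $\gamma\in[0,1]$, a policy $\pi$ has cost
$$C_\gamma(\pi)=\mathbb E\sum_{t\ge0}\gamma^t r(x_t,\pi(x_t)).$$

We use the following classical facts [13]. The optimal cost from $x$ is a quadratic form $\|x\|_{P_\gamma}^2$, which is nondecreasing in $\gamma$ and in $Q$. With
$$M_\gamma=R+\gamma B^\intercal P_\gamma B,\qquad K_\gamma=-\gamma M_\gamma^{-1}B^\intercal P_\gamma A,$$
the policy $u=K_\gamma x$ is optimal and $\gamma\varrho(A+BK_\gamma)^2<1$. The Riccati equation takes the form
$$r(x,u)+\gamma\|Ax+Bu\|_{P_\gamma}^2=\|x\|_{P_\gamma}^2+\|u-K_\gamma x\|_{M_\gamma}^2\quad\text{for all }x,u.\tag{1.1}$$
Note that $K_0=0$ and $M_0=R$. We put
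$$\mathcal P=P_1,\qquad \mathcal M=M_1,\qquad q=\min\{\lambda_{min}(Q),\,8\|R\|\}.$$

**Definition 1.** A policy is *$\varepsilon$-optimal* if its undiscounted cost from every state $x$ is at most $(1+\varepsilon)\|x\|_{\mathcal P}^2$.

Such a policy is globally exponentially stabilizing. Indeed, its value function lies between two positive multiples of $\|x\|^2$ and falls by at least $q\|x\|^2$ at each step.

#### 1.1.2. *The Policy Class.*

Let $\phi$ be the entrywise ReLU and let $L\ge2$. We consider
$$\pi_\theta(x)=f_\vartheta(x)+\mathcal N_W(x),\qquad \mathcal N_W(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)),\qquad\theta=(\vartheta,W).$$
The hidden widths are arbitrary, and the network may be absent. The main example is the skip connection $f_K(x)=Kx$. More generally, $f_\vartheta$ may be any family, linear in $\vartheta\in\mathbb R^p$, with three properties.

1. $f_\vartheta(0)=0$ and $\operatorname{Lip}(f_\vartheta)\le\|\vartheta\|$. For Lipschitz features the latter is a normalization.
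2. On the span of the gains $K_\gamma$ there is a linear map $\iota$ with $f_{\iota K}(x)=Kx$ and $\|\iota K\|\le\ell\|K\|_F$, where $\ell\ge1$.
3. $\mathbb E\|f_\vartheta(x_0)\|_R^2\ge\mu\|\vartheta\|^2$ for some $\mu>0$.

The skip connection has $\ell=1$ and $\mu=\lambda_{min}(R)$. For Gaussian $x_0$, the class $K^+\max(x,0)+K^-\min(x,0)$ of [1, §4.2] qualifies in every dimension, with $\ell=\sqrt2$.

Write $\omega^2=\|W\|^2/L$. The AM–GM inequality and the homogeneity of $\phi$ give
$$\operatorname{Lip}(\mathcal N_W)\le\omega^L,\qquad \mathcal N_{s^{1/L}W}=s\,\mathcal N_W\quad(s>0).\tag{1.2}$$

#### 1.1.3. *Policy Gradient Methods.*

The cost need not be differentiable in $\theta$, so we use the Clarke subdifferential [6]. For a locally Lipschitz $F$, the set $\partial F(\theta)$ is the convex hull of all limits of gradients at points tending to $\theta$. Its support function is
$$F^\circ(\theta;v)=\limsup_{\theta'\to\theta,\ s\downarrow0}\frac{F(\theta'+sv)-F(\theta')}{s}.$$
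A *gradient step* may use any element of $\partial F$. A *gradient flow* is any absolutely continuous solution of $\dot\theta\in-\partial F(\theta)$. Solutions exist locally, and can be continued as long as they stay in a compact subset of an open set on which $F$ is locally Lipschitz [2].

We say that $F$ *admits a chain rule* if, along every absolutely continuous curve and at almost every time, $\frac{d}{ds}F(\theta)=\langle g,\dot\theta\rangle$ for all $g\in\partial F(\theta)$. Equivalently,
$$F^\circ(\theta;\dot\theta)+F^\circ(\theta;-\dot\theta)=0\quad\text{almost everywhere}.$$
Every locally Lipschitz function definable in an o-minimal structure admits a chain rule [7, §5]. This includes all finite compositions of polynomials, $\max$ and $\exp$.

### 1.2. Related Works.

Fazel et al. [10] proved global convergence for linear policies started at a stabilizing gain. Raising the discount factor removes the need for such a gain [1, 12, 15, 20]. Theorem 3 of [1] bounds the number of discount updates by
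$$\frac{\operatorname{Tr}\mathcal P}{\lambda_{min}(Q)}\log\frac1{\gamma_{\rm init}},\qquad \gamma_{\rm init}=\varrho(A+BK_{\rm init})^{-2}.\tag{1.3}$$
The model-free bounds of [15, 20] also have the form of a polynomial in the cost times a logarithm of the initial discount factor. All these results concern linear policies.

The closest work is that of Chen and Agazzi [5], from whom we take the idea of starting at $\gamma=0$. They show that nonlinear policy classes can have spurious local minima, and that annealed gradient flow converges for policies that are linear in their parameters. They leave open quantitative bounds, finite step sizes and neural networks.

For ReLU networks with a trained hidden layer, Rodriguez-Gil and Uribe [16] prove convergence with high probability. They require a scalar state, one sufficiently wide hidden layer and a known stabilizing gain. A constrained scalar problem is treated in [21]. Networks with linear activations are studied in [8], and fixed nonlinear features near the LQR solution in [11]. We know of no earlier global guarantee in the LQR for trained ReLU layers from every initialization.

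Our proofs use star-convexity [14], which appears for a surrogate gradient in gain-scheduled LQR in [17]. We also use the small-gain argument [19], the layerwise homogeneity of ReLU networks [9], likelihood ratios [18], and the integration of nonsmooth chain rules [4].

### 1.3. Contributions.

As in [1], our results are model-based and use exact gradients.

- (*Deep Policies with Few Discount Updates*) With any positive weight decay on $W$, discrete gradient steps converge from every initialization to the exact optimum of the noise-free problem (Theorem 2). The number of discount updates is independent of the initialization, depth and widths. For one input it is of order $\sqrt{J\log J}$, where $J=\operatorname{Tr}\mathcal P/q$, whereas (1.3) is linear in $J$. Remark 3.1 gives the general comparison.
- (*No Regularization*) With Gaussian exploration and a sufficiently fine uniform grid of discount factors, plain gradient flow reaches an $\varepsilon$-optimal policy from every initialization (Theorem 3). The training time is independent of the widths. It is exponential in $n$, and an exponential dependence is unavoidable for this guarantee (Proposition 4).

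Section 2 treats a fixed discount factor, and Section 3 the passage to $\gamma=1$. Section 4 removes the weight decay, and Section 5 discusses what remains open.

## 2. Convergence of Policy Gradient at a Fixed Discount Factor

Fix $\gamma$ and drop it from $P,M,K$. We write a policy as $\pi(x)=Kx+\Delta(x)$ and denote its excess cost by $F=C_\gamma(\pi)-\operatorname{Tr}P$. For a sequence $w=(w_t)$, let $|w|^2=\sum_t\gamma^t\|w_t\|_M^2$.

### 2.1. Landscape Lemmas.

**Lemma 1.** (*Cost Difference*) *If the cost of $\pi$ from $x_0$ is finite, it equals $\|x_0\|_P^2+|w|^2$, where $w_t=\Delta(x_t)$.*

*Proof of Lemma 1.* Multiply (1.1) by $\gamma^t$ and sum along the trajectory. The boundary term $\gamma^t\|x_t\|_P^2$ tends to zero because the cost is finite and $Q\succ0$. □

**Definition 2.** The map $\Delta$ is *$\gamma$-small* if $\Delta(0)=0$ and $4\|M\|\operatorname{Lip}(\Delta)^2\le q$.

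**Lemma 2.** (*Small Gain*) *Let $\Delta,\Delta'$ be $\gamma$-small, with trajectories $x_t,x_t'$ from the same $x_0$. Put $w_t=\Delta(x_t)$ and $w_t'=\Delta'(x_t')$. Then:*

(a) $\sum_t\gamma^t\|x_t\|^2\le\frac4{3q}\|x_0\|_P^2$*, so the cost is finite.*

(b) $|w-w'|\le2|z|$*, where $z_t=(\Delta-\Delta')(x_t)$.*

(c) *If $\Delta'=(1-s)\Delta$ with $0<s<1$, then $|w|^2-|w'|^2\ge(s-4s^2)|w|^2$.*

*Proof of Lemma 2.* Whenever $y_{t+1}=(A+BK)y_t+Bv_t$, summing (1.1) gives
$$q\sum_{t\le j}\gamma^t\|y_t\|^2\le\|y_0\|_P^2+\sum_{t\le j}\gamma^t\|v_t\|_M^2.\tag{2.1}$$
For (a), take $(y,v)=(x,w)$ and use $\|w_t\|_M^2\le\frac q4\|x_t\|^2$.

Next take $y=x-x'$ and $v=w-w'$. Since $v_t-z_t=\Delta'(x_t)-\Delta'(x_t')$, we obtain
$$|v-z|^2\le\frac q4\sum_t\gamma^t\|y_t\|^2\le\frac14|v|^2.$$
This proves (b).

In (c) we have $z=sw$. Expanding $|v-sw|^2\le|v|^2$ gives $2\langle v,w\rangle\ge s|w|^2$, and (b) gives $|v|\le2s|w|$. Now use $|w|^2-|w'|^2=2\langle v,w\rangle-|v|^2$. □

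**Definition 3.** Let
$$V_\gamma(\theta)=\|\vartheta-\iota K_\gamma\|^2+\omega^2,\qquad \delta_\gamma=\sqrt{\frac{q}{8\|M_\gamma\|}}\le1.$$
If $\gamma>0$, put $Z=1$ and $U=\{V_\gamma<\delta_\gamma^2\}$. If $\gamma=0$, let $Z\ge1$ be arbitrary and put $U=\{V_0<Z^2\}$. In both cases let
$$\beta=90LZ^{2L-2}\|\mathcal M\|\operatorname{Tr}\mathcal P/q.$$

**Lemma 3.** (*Star-Convexity*) *The function $F$ is locally Lipschitz on $U$. For $\theta\in U$ and $g\in\partial F(\theta)$,*
$$\langle g,\tfrac12\nabla V_\gamma(\theta)\rangle\ge F(\theta),\qquad\|g\|^2\le\beta F(\theta).$$

*Proof of Lemma 3.* The set $U$ is convex, and $\omega<Z$ on it. By AM–GM, any product of $L-1$ of the numbers $\|W_l\|^2$ is at most $(LZ^2/(L-1))^{L-1}\le eZ^{2L-2}$. Integrating along a segment in $U$ therefore gives
$$\|\pi_\theta(x)-\pi_{\theta'}(x)\|^2\le4LZ^{2L-2}\|\theta-\theta'\|^2\|x\|^2.\tag{2.2}$$

Suppose $\gamma>0$. By (1.2), $\operatorname{Lip}(\Delta)\le\sqrt{2V_\gamma}$ on $U$, so $\Delta$ is $\gamma$-small. Lemma 1, Lemma 2(a,b) and (2.2) show that
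$$\operatorname{Lip}(\sqrt F)^2\le4\cdot\|M\|\cdot4L\cdot\frac{4\operatorname{Tr}P}{3q}\le\frac\beta4.$$
If $\gamma=0$, then $F=\mathbb E\|\pi_\theta(x_0)\|_R^2$, and the bound $\beta/4$ follows from (2.2) and $n\le\operatorname{Tr}\mathcal P/q$. This proves the Lipschitz claim and the second inequality.

For the first inequality, consider the curve
$$\theta(s)=\big(\iota K+s(\vartheta-\iota K),\ s^{1/L}W\big).\tag{2.3}$$
It replaces $\Delta$ by $s\Delta$, and $\theta'(1)=\frac12\nabla V_\gamma(\theta)$. Where $F$ is differentiable, Lemma 2(c) gives $\langle\nabla F,\theta'(1)\rangle\ge F$ for $\gamma>0$. For $\gamma=0$ this derivative equals $2F$. The inequality is preserved by limits and convex combinations, so it holds on $\partial F$. □

### 2.2. Convergence of Gradient Steps.

Fix a weight decay $\lambda>0$ and set
$$\alpha=\min\Big\{\frac1\beta,\frac1{2\lambda}\Big\},\qquad\Gamma=\max\Big\{\frac2\mu,\frac{3n\|R\|Z^{2L-2}}{\mu\lambda}\Big\},\qquad T(Z)=\Big\lceil\frac{3\Gamma}\alpha\Big\rceil.$$

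**Theorem 1.** (*Gradient Descent Progress*) *Let $\theta\in U$ and $g\in\partial F(\theta)$. The step*
$$\theta^+=\theta-\alpha\big(g+(0,\lambda W)\big)\tag{2.4}$$
*satisfies $V_\gamma(\theta^+)\le(1-\alpha/\Gamma)V_\gamma(\theta)$. Hence the iterates stay in $U$, and a block of $T(Z)$ steps divides $\sqrt{V_\gamma}$ by at least $3$.*

*Proof of Theorem 1.* Expand the quadratic $V_\gamma$, and use $L\ge2$ and Lemma 3:
$$V_\gamma(\theta^+)\le V_\gamma-2\alpha(F+\lambda\omega^2)+\alpha^2(\|g\|^2+2\lambda^2\omega^2)\le V_\gamma-\alpha(F+\lambda\omega^2).$$
Keeping only the term $t=0$ in Lemma 1 gives
$$\sqrt F\ge\sqrt\mu\,\|\vartheta-\iota K\|-\sqrt{n\|R\|}\,Z^{L-1}\omega.$$
Properties 1 and 3 imply $\mu\le n\|R\|$. It follows that $V_\gamma\le\Gamma(F+\lambda\omega^2)$, which proves the contraction. The last claim uses $e^{-3}<1/9$. □

## 3. Convergence to the Undiscounted Optimum

Theorem 1 is global at $\gamma=0$ and local afterwards. Each update of the discount factor must therefore keep the new optimum within reach. Like the rule in [1], ours uses the optimal gain of the stage just completed. It does not require solving the next stage in advance.

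**Definition 4.** Let $\gamma<1$, with associated $P,M,K$. For $\gamma'\in[\gamma,1]$ with $\gamma'\varrho(A+BK)^2<1$, evaluate $K$ at the discount factor $\gamma'$:
$$\tilde P=Q+K^\intercal RK+\gamma'(A+BK)^\intercal\tilde P(A+BK),\qquad\tilde M=R+\gamma'B^\intercal\tilde PB.$$
Let $\operatorname{next}(\gamma)$ be the largest such $\gamma'$ for which
$$\lambda_{max}(M^{-1}\tilde M)\le2,\qquad\|M\|\,\|M^{-1}-\tilde M^{-1}\|\operatorname{Tr}(\tilde P-P)\le\frac q{64\ell^2}.\tag{3.1}$$

Both left-hand sides are continuous and nondecreasing in $\gamma'$, and both inequalities are strict at $\gamma'=\gamma$. If $\varrho(A+BK)\ge1$, then $B\ne0$ by stabilizability, and the second left-hand side diverges as $\gamma'\uparrow\varrho(A+BK)^{-2}$. Thus $\operatorname{next}(\gamma)$ exists. If it is less than $1$, one of the two inequalities is an equality.

> **Algorithm 1** Annealed Policy Gradient with Weight Decay
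>
> **Input:** any $\theta^0$ and any $\lambda>0$.
>
> 1. Set $\gamma\leftarrow0$. With $Z=1+\|\theta^0\|$, run $\lceil\log_3(3Z/\delta_0)\rceil$ blocks of $T(Z)$ steps (2.4).
> 2. While $\gamma<1$: set $\gamma\leftarrow\operatorname{next}(\gamma)$ and run one block of $T(1)$ steps.
> 3. Continue with blocks of $T(1)$ steps at $\gamma=1$.

The next lemma bounds the motion of the optimal gain by two quantities that telescope. We allow $Q$ to vary for use in Section 4.

**Lemma 4.** (*Motion of the Optimum*) *Let $(P,M,K)$ and $(P',M',K')$ belong to the data $(\gamma,Q)$ and $(\gamma',Q')$, where $\gamma\le\gamma'$ and $Q\preceq Q'$. Then*
$$\|K'-K\|_F^2\le\|M^{-1}-M'^{-1}\|\operatorname{Tr}(P'-P).$$

*Proof of Lemma 4.* The left side of (1.1) is at least as large for the primed data. Hence
$$x^\intercal(P'-P)x\ge\|u-Kx\|_M^2-\|u-K'x\|_{M'}^2.$$
Take $u=K'x+M'^{-1}z$ and use $\|y\|_M^2\ge2z^\intercal y-z^\intercal M^{-1}z$. This gives
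$$x^\intercal(P'-P)x\ge2z^\intercal(K'-K)x-\|M^{-1}-M'^{-1}\|\,\|z\|^2.$$
Maximize over $z$, and sum over an orthonormal basis of vectors $x$. □

**Lemma 5.** (*Size of a Discount Update*) *Let $\gamma'=\operatorname{next}(\gamma)$, with associated $P',M',K'$. Then*
$$M'\preceq2M,\qquad\ell\|K'-K\|_F\le\delta_{\gamma'}/2,\tag{3.2}$$
$$\tilde P-P\preceq9(P'-P),\qquad\tilde M-M\preceq9(M'-M),\qquad M^{-1}-\tilde M^{-1}\preceq9(M^{-1}-M'^{-1}).\tag{3.3}$$

*Proof of Lemma 5.* Optimality gives $P\preceq P'\preceq\tilde P$, and so $M\preceq M'\preceq\tilde M\preceq2M$. By Lemma 4 and (3.1), $\|M'\|\|K'-K\|_F^2\le q/(32\ell^2)$. This is (3.2). In particular, $D=K-K'$ is $\gamma'$-small.

Let $x_t$ be a trajectory of $K'$. By (1.1) at $\gamma$,
$$r(x_t,K'x_t)\ge\|x_t\|_P^2-\gamma'\|x_{t+1}\|_P^2+\tfrac12\|Dx_t\|_{M'}^2.$$
Summing with weights $\gamma'^t$ gives $\sum_t\gamma'^t\|Dx_t\|_{M'}^2\le2x_0^\intercal(P'-P)x_0$. Now apply Lemma 1 and Lemma 2(b) at $\gamma'$, with $\Delta=0$ and $\Delta'=D$:
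$$x_0^\intercal(\tilde P-P')x_0\le4\sum_t\gamma'^t\|Dx_t\|_{M'}^2\le8x_0^\intercal(P'-P)x_0.$$
This is the first part of (3.3). The second follows from
$$\gamma'\tilde P-\gamma P=\gamma'(\tilde P-P)+(\gamma'-\gamma)P\preceq9(\gamma'P'-\gamma P).$$
For the third, put $E=M^{-1/2}(M'-M)M^{-1/2}\succeq0$. Then
$$M^{1/2}(M^{-1}-\tilde M^{-1})M^{1/2}\preceq I-(I+9E)^{-1}\preceq9\big(I-(I+E)^{-1}\big).\qquad\square$$

**Theorem 2.** *Let*
$$H=\log\det(R^{-1}\mathcal M),\qquad\chi=\min\Big\{H\sup_{\gamma\in[0,1]}\operatorname{cond}(M_\gamma),\ \|\mathcal M\|\operatorname{Tr}R^{-1}\Big\}.$$
*For every depth, all widths, every $\lambda>0$ and every $\theta^0$, Algorithm 1 reaches $\gamma=1$ after*
$$N\le1+10H+72\,\ell\sqrt{\frac{\chi\operatorname{Tr}\mathcal P}{q}}$$
*discount updates. Every iterate has finite cost at its own discount factor. After $j\ge0$ blocks at $\gamma=1$, the policy is $9^{-j}$-optimal.*

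*Proof of Theorem 2.* *Tracking.* By Theorem 1, the first stage ends with $\sqrt{V_0}\le\delta_0/3$. Suppose a stage ends with $\sqrt{V_\gamma}\le\delta_\gamma/3$, and let $\gamma'=\operatorname{next}(\gamma)$. By (3.2),
$$\sqrt{V_{\gamma'}}\le\frac{\delta_\gamma}3+\frac{\delta_{\gamma'}}2\le\Big(\frac{\sqrt2}3+\frac12\Big)\delta_{\gamma'}<\delta_{\gamma'}.$$
So Theorem 1 applies to the next stage, which ends with $\sqrt{V_{\gamma'}}\le\delta_{\gamma'}/3$.

At $\gamma=1$, Lemma 1 and Lemma 2(a) bound the excess cost from $x$ by
$$\|\mathcal M\|\cdot2V_1\cdot\frac4{3q}\|x\|_{\mathcal P}^2=\frac{V_1}{3\delta_1^2}\|x\|_{\mathcal P}^2.$$
After $j$ blocks we have $V_1\le9^{-j}\delta_1^2$, which gives the optimality claim.

*Counting.* For the $k$th update, put
$$H_k=\log\det(M^{-1}M'),\qquad s_k=\|M\|\|M^{-1}-M'^{-1}\|,\qquad p_k=\operatorname{Tr}(P'-P).$$
Telescoping gives $\sum H_k\le H$ and $\sum p_k\le\operatorname{Tr}\mathcal P$. Bounding the second norm in $s_k$ by a trace gives $\sum s_k\le\|\mathcal M\|\operatorname{Tr}R^{-1}$. With $E$ as in Lemma 5, we also have
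$$s_k\le\operatorname{cond}(M)\frac{\|E\|}{1+\|E\|}\le\operatorname{cond}(M)H_k.$$
Therefore $\sum s_k\le\chi$.

If the first inequality in (3.1) is an equality, then (3.3) gives $H_k\ge\log(10/9)>1/10$. There are at most $10H$ such updates. If the second is an equality, then (3.3) gives $\sqrt{s_kp_k}\ge\sqrt q/(72\ell)$. By Cauchy–Schwarz, $\sum\sqrt{s_kp_k}\le\sqrt{\chi\operatorname{Tr}\mathcal P}$, which bounds the number of these updates. Any other update reaches $\gamma=1$. □

**Remark 3.1.** *Fix $m,\ell,q$ and bounds on $\|B\|,\|R\|,\|R^{-1}\|$, and let $J=\operatorname{Tr}\mathcal P/q$ grow. Then $H=O(\log J)$. If the matrices $M_\gamma$ have bounded condition number, as is automatic for $m=1$, then $N=O(\sqrt{J\log J})$. In all cases $N=O(\sqrt{\|\mathcal P\|\operatorname{Tr}\mathcal P})=O(J)$. The factor $\log\gamma_{\rm init}^{-1}$ of (1.3) is absent, although our constants depend on $B$ and $R$. We do not claim that the count is optimal.*

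**Remark 3.2.** *The features $f_\vartheta$ are not regularized. Without the network, Theorem 2 thus provides the quantitative, finite-step guarantee asked for in [5], for features that vanish at the origin.*

## 4. Generalization to Unregularized Networks

Weight decay drives $W$ to zero. Without it, large weights can cancel one another, and a nearly optimal policy can have an error $\Delta$ with a large Lipschitz constant. Lemma 2 then does not apply. We show that under Gaussian exploration, a small excess cost and bounded weights are enough for star-convexity.

### 4.1. Gaussian Policies.

In this section $\pi_\theta(x)=Kx+\mathcal N_W(x)$ with $\theta=(K,W)$, and the law of $x_0$ is also rotation invariant, for example $N(0,I)$. Fix $\varepsilon\in(0,\frac12]$ and $\sigma\in(0,1]$ with $2\sigma^2\operatorname{Tr}\mathcal M\le\varepsilon q$. During training the action is
$$u_t=\pi_\theta(x_t)+\sigma\|x_t\|\eta_t,\qquad\eta_t\sim N(0,I_m)\text{ independent}.$$
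Let $\hat C_\gamma(\theta)$ be the resulting expected discounted cost.

> **Algorithm 2** Annealed Policy Gradient Flow
>
> **Input:** any $\theta^0$, an integer $N$ and a time $S$.
>
> 1. For $k=0,\dots,N-1$: follow a gradient flow of $\hat C_{k/N}$ for time $S$.
> 2. Follow a gradient flow of $\hat C_1$.

We first identify the optimum. For $\tau\in[0,\varepsilon q]$, the noise-free problem with state cost $Q+\tau I$ has $P\preceq(1+\varepsilon)\mathcal P$ and $M\preceq2\mathcal M$. Thus $\Phi_\gamma(\tau)=\sigma^2\operatorname{Tr}M$ maps $[0,\varepsilon q]$ into itself. It is nondecreasing in $\tau$ and $\gamma$, so $\tau_\gamma=\inf\{\tau:\Phi_\gamma(\tau)\le\tau\}$ is a fixed point and is nondecreasing in $\gamma$.

Let $\hat P_\gamma,\hat M_\gamma,\hat K_\gamma$ belong to the data $(\gamma,Q+\tau_\gamma I)$, and put $\Delta(x)=\pi_\theta(x)-\hat K_\gamma x$. The noise contributes exactly $\sigma^2\operatorname{Tr}\hat M_\gamma\|x\|^2=\tau_\gamma\|x\|^2$ to the left side below. Hence (1.1) becomes
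$$\mathbb E\big[r(x_t,u_t)+\gamma\|x_{t+1}\|_{\hat P_\gamma}^2\,\big|\,x_t=x\big]=\|x\|_{\hat P_\gamma}^2+\|\Delta(x)\|_{\hat M_\gamma}^2.\tag{4.1}$$
As in Lemma 1, whenever the cost is finite,
$$\hat F_\gamma:=\hat C_\gamma-\operatorname{Tr}\hat P_\gamma=\mathbb E\sum_t\gamma^t\|\Delta(x_t)\|_{\hat M_\gamma}^2.\tag{4.2}$$
In particular, $\operatorname{Tr}\hat P_\gamma$ is the global minimum of $\hat C_\gamma$.

**Definition 5.** Let $d_\gamma(\theta)=\max_{\|x\|=1}\|\Delta(x)\|$ and $\hat V_\gamma(\theta)=\|K-\hat K_\gamma\|_F^2+\omega^2$. Define
$$Z=1+\|\theta^0\|+\sqrt{2\operatorname{Tr}R^{-1}\operatorname{Tr}\mathcal P},\qquad\Lambda=2Z^L,\qquad\kappa=\frac{2\|\mathcal P\|}q,\qquad b=\frac1{150\kappa\sqrt m},$$
$$\psi(d)=\frac{\lambda_{min}(R)}4\,d^2\Big(\frac d{6\Lambda}\Big)^n,\qquad c_1=\frac{16n\kappa^2\|\mathcal M\|}{\lambda_{min}(R)},\qquad d_*=\frac{b^2\sigma^2}{6c_1n^2\Lambda}.$$

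Note that $d_*<b\sigma$ and $qI\preceq\hat P_\gamma\preceq\kappa qI$. Moreover,
$$d_\gamma\le\sigma\quad\Longrightarrow\quad\|\Delta(x)\|_{\hat M_\gamma}^2\le\tau_\gamma\|x\|^2\le\tfrac q2\|x\|^2.\tag{4.3}$$
In that case (4.1) gives
$$\gamma\,\mathbb E\big[\|x_{t+1}\|_{\hat P_\gamma}^2\,\big|\,x_t\big]\le\Big(1-\frac1{2\kappa}\Big)\|x_t\|_{\hat P_\gamma}^2,\tag{4.4}$$
so the cost is finite. We omit the subscript $\gamma$ in the next three lemmas.

**Lemma 6.** (*Uniform Error from Cost*) *If $\hat V\le Z^2$, then $\hat F\ge\psi(d)$.*

*Proof of Lemma 6.* We may assume $d>0$ and $\hat F<\infty$. By (1.2), $\operatorname{Lip}(\Delta)\le Z+Z^L\le\Lambda$. Hence $\|\Delta\|\ge d/2$ on a cap of the unit sphere of Euclidean radius $s=d/(2\Lambda)\le1$. The sphere is covered by at most $(3/s)^n$ such caps, so the cap has normalized measure at least $(s/3)^n$. Keep the term $t=0$ in (4.2), and use rotation invariance and the positive homogeneity of $\Delta$. □

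Let $\mathbb E_0$ denote expectation for the reference process $x_{t+1}=(A+B\hat K)x_t+\sigma\|x_t\|B\eta_t$, which does not depend on $\theta$. Put $\Xi_t=\sum_{k<t}(1+\|\eta_k\|)$.

**Lemma 7.** (*Exponential Moment*) $\ \mathbb E_0\sum_t\gamma^t\|x_t\|^2e^{2b\Xi_t}\le2n\kappa^2$.

*Proof of Lemma 7.* Condition on the past up to $x_t$, and put $X=\gamma\|x_{t+1}\|_{\hat P}^2$ and $\xi=1+\|\eta_t\|$. By (4.1), $\mathbb EX\le(1-1/\kappa)\|x_t\|_{\hat P}^2$. The variable $X$ is a sum of squares of Gaussian variables $y$, each with $\mathbb Ey^4\le3(\mathbb Ey^2)^2$. Minkowski's inequality therefore gives $\|X\|_{L^2}\le\sqrt3\,\mathbb EX$.

The Gaussian concentration bound $\mathbb Ee^{s\|\eta\|}\le e^{s\sqrt m+s^2/2}$ for $s\ge0$ [3] gives $\mathbb Ee^{2\xi/\sqrt m}\le e^6$. By convexity, $e^{2b\xi}-1\le2b\sqrt m\,e^{\xi/\sqrt m}$. Cauchy–Schwarz now yields
$$\mathbb E[Xe^{2b\xi}]\le\big(1+2\sqrt3e^3b\sqrt m\big)\mathbb EX\le\Big(1+\frac1{2\kappa}\Big)\mathbb EX\le\Big(1-\frac1{2\kappa}\Big)\|x_t\|_{\hat P}^2.$$
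Iterating and summing bounds the series by $2\kappa\operatorname{Tr}\hat P/q\le2n\kappa^2$. □

**Lemma 8.** (*Star-Convexity under Exploration*) *Let $\hat U=\{\hat V<Z^2,\ d<d_*\}$ if $\gamma>0$, and let $\hat U$ be the whole parameter space if $\gamma=0$. On $\hat U$, the function $\hat F$ is locally Lipschitz and admits a chain rule. Moreover,*
$$\langle g,\tfrac12\nabla\hat V\rangle\ge\hat F\qquad\text{for all }g\in\partial\hat F.$$

*Proof of Lemma 8.* First let $\gamma>0$. Put $v_k=\Delta(x_k)/(\sigma\|x_k\|)$, with $v_k=0$ if $x_k=0$. Then $\|v_k\|\le d/\sigma<b$. The policy $\pi_\theta$ is obtained from the reference process by shifting the conditional mean of $\eta_k$ to $v_k$. So (4.2) reads
$$\hat F=\mathbb E_0\sum_tG_t,\qquad G_t=\gamma^t\|\Delta(x_t)\|_{\hat M}^2\exp\sum_{k<t}\Big(v_k^\intercal\eta_k-\frac12\|v_k\|^2\Big).\tag{4.5}$$
The exponential factor is at most $e^{b\Xi_t}$.

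*Regularity.* On a ball in $\hat U$, the quantities $v_k$ are Lipschitz in $\theta$, uniformly in $k$ and in the sample path. Hence $G_t$ is Lipschitz there, with constant at most a fixed multiple of $\gamma^t\|x_t\|^2(1+\Xi_t)e^{b\Xi_t}$. By Lemma 7, the sum of these constants is integrable. Thus $\hat F$ is locally Lipschitz, and Fatou's lemma gives
$$0\le\hat F^\circ(\theta;z)+\hat F^\circ(\theta;-z)\le\mathbb E_0\sum_t\big[G_t^\circ(\theta;z)+G_t^\circ(\theta;-z)\big].$$
For each sample path, $G_t$ is built from polynomials, $\max$ and $\exp$, so it admits a chain rule. Take $z=\dot\theta$ along an absolutely continuous curve. By Tonelli's theorem, the right side vanishes at almost every time. Hence $\hat F$ admits a chain rule.

*Star-convexity.* Let $\theta$ be a point of differentiability. If $d=0$, then $\theta$ is a global minimum and the claim is trivial, so assume $d>0$. The curve (2.3), centered at $\hat K$, replaces $\Delta$ by $s\Delta$ and $v_k$ by $sv_k$. By the domination above, we may differentiate (4.5) at $s=1$:
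$$\langle\nabla\hat F,\tfrac12\nabla\hat V\rangle=2\hat F+\mathbb E_0\sum_tG_t\sum_{k<t}\big(v_k^\intercal\eta_k-\|v_k\|^2\big)\ge\hat F\Big(2-\frac d\sigma\bar\Xi\Big),$$
where $\bar\Xi=\hat F^{-1}\mathbb E_0\sum_tG_t\Xi_t$.

The weights $G_t/\hat F$ define a probability measure on pairs of a time and a sample path. Jensen's inequality and Lemmas 6 and 7 give
$$e^{b\bar\Xi}\le\hat F^{-1}\,\mathbb E_0\sum_tG_te^{b\Xi_t}\le\frac{2\|\mathcal M\|d^2\cdot2n\kappa^2}{\psi(d)}=c_1\Big(\frac{6\Lambda}d\Big)^n.$$
Using $c_1\ge1$, $\log y\le\sqrt y$ and $d<d_*$, we conclude that
$$\frac d\sigma\bar\Xi\le\frac{nd}{b\sigma}\log\frac{6c_1\Lambda}d\le\frac n{b\sigma}\sqrt{6c_1\Lambda d}\le1.$$
This proves the inequality for gradients. It extends to $\partial\hat F$ as in Lemma 3.

For $\gamma=0$, only $G_0=\|\pi_\theta(x_0)\|_R^2$ remains. The regularity argument then applies on every ball, and the derivative along (2.3) equals $2\hat F$. □

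### 4.2. Convergence without Weight Decay.

Put
$$a=1+\kappa\Big(\|A\|+\|B\|+\|B\|\sqrt{\kappa q\|R^{-1}\|}\Big)^2+\kappa\|B\|_F^2,\qquad c_2=32\kappa^2a\operatorname{Tr}\mathcal P.$$

**Lemma 9.** (*Change of Discount*) *If $d_\gamma(\theta)\le\sigma$ and $\gamma\le\gamma'\le\min\{1,\gamma+1/(4\kappa a)\}$, then*
$$\hat F_{\gamma'}(\theta)\le\hat F_\gamma(\theta)+c_2(\gamma'-\gamma).$$

*Proof of Lemma 9.* Write $\hat P=\hat P_\gamma$. Let $\nu$ be the least constant such that $\mathbb E[\|x_{t+1}\|_{\hat P}^2\mid x_t=x]\le\nu\|x\|_{\hat P}^2$ for all $x$. Since $\hat K_\gamma^\intercal R\hat K_\gamma\preceq\hat P\preceq\kappa qI$ and $d_\gamma\le\sigma\le1$, we have $\nu\le a$. By (4.4), $\gamma\nu\le1-1/(2\kappa)$, and hence $\gamma'\nu\le1-1/(4\kappa)$.

Equations (4.1) and (4.3) give $\mathbb E\,r(x_t,u_t)\le2\,\mathbb E\|x_t\|_{\hat P}^2\le4\nu^t\operatorname{Tr}\mathcal P$. Therefore
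$$\hat C_{\gamma'}-\hat C_\gamma\le4\operatorname{Tr}\mathcal P\sum_t(\gamma'^t-\gamma^t)\nu^t=\frac{4\nu(\gamma'-\gamma)\operatorname{Tr}\mathcal P}{(1-\gamma\nu)(1-\gamma'\nu)}\le c_2(\gamma'-\gamma).$$
Finally, $\operatorname{Tr}\hat P_{\gamma'}\ge\operatorname{Tr}\hat P_\gamma$. □

**Theorem 3.** *Let $f_*=\psi(d_*/2)$, and suppose*
$$N\ge\max\{4\kappa a,\ 2c_2/f_*\},\qquad S\ge Z^2/f_*.$$
*For every depth, all widths and every $\theta^0$, Algorithm 2 has a solution for all time. Along every solution, the mean policy $\pi_\theta$ is $\varepsilon$-optimal for the noise-free undiscounted LQR throughout the last stage. At time $s>0$ of that stage,*
$$\hat C_1(\theta)-\min\hat C_1\le\frac{Z^2}{2s}.$$

*Proof of Theorem 3.* Let $\gamma_k=k/N$. Lemma 4, Cauchy–Schwarz and telescoping give
$$\sum_k\|\hat K_{\gamma_{k+1}}-\hat K_{\gamma_k}\|_F\le\sqrt{2\operatorname{Tr}R^{-1}\operatorname{Tr}\mathcal P}.\tag{4.6}$$
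By Lemma 8, while a flow is in $\hat U$, it satisfies almost everywhere
$$\frac d{ds}\hat F=-\|\dot\theta\|^2,\qquad\frac d{ds}\hat V\le-2\hat F.\tag{4.7}$$
Both functions are then nonincreasing. If the stage starts with $\hat V\le Z^2$, integration gives $\hat F\le Z^2/(2s)$ at time $s$.

We show by induction that each stage exists for its full duration and remains in its set $\hat U$. For $k=0$, the set $\hat U$ is the whole space. The flow stays in the compact set $\{\hat V_0\le\|\theta^0\|^2\}$, so the claim holds.

Assume the claim through stage $k<N$. The quantity $\sqrt{\hat V}$ has increased only at discount updates, each time by at most the corresponding term of (4.6). Thus $\sqrt{\hat V}\le Z-1$ up to and including the start of stage $k+1$.

Stage $k$ ends with $\hat F_{\gamma_k}\le Z^2/(2S)\le f_*/2$. Lemma 6 gives $d_{\gamma_k}\le d_*/2\le\sigma$ there, and Lemma 9 gives $\hat F_{\gamma_{k+1}}\le f_*$. So stage $k+1$ starts in
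$$\mathcal K=\{\hat V_{\gamma_{k+1}}\le(Z-1)^2,\ \hat F_{\gamma_{k+1}}\le f_*\}.$$
By Lemma 6, $d_{\gamma_{k+1}}\le d_*/2$ on $\mathcal K$. Since $\hat F_{\gamma_{k+1}}$ is continuous on the open set $\hat U$, the set $\mathcal K$ is a compact subset of $\hat U$. By (4.7), no solution leaves $\mathcal K$. This completes the induction and proves the rate.

In the last stage $d_1\le\sigma$. Apply (1.1) with the data $(1,Q+\tau_1I)$, and use (4.3) to cancel the term $\tau_1\|x\|^2$:
$$r(x,\pi_\theta(x))+\|Ax+B\pi_\theta(x)\|_{\hat P_1}^2\le\|x\|_{\hat P_1}^2.$$
Summing along a noise-free trajectory bounds its cost by $\|x\|_{\hat P_1}^2\le(1+\varepsilon)\|x\|_{\mathcal P}^2$. □

**Remark 4.1.** *Both thresholds are at most $(cZ^L)^{2n+2}$, where $c$ is polynomial in $n$, $m$, $\|A\|$, $\|B\|$, $\|R\|$, $\|R^{-1}\|$, $\|\mathcal P\|$, $1/q$ and $1/\sigma$. The widths enter only through $\|\theta^0\|$. For fixed $n$ and $L$, and the largest permitted $\sigma$, the time to reach an $\varepsilon$-optimal policy is polynomial in the problem data, $\|\theta^0\|$ and $1/\varepsilon$.*

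### 4.3. Counterexamples.

The skip connection cannot simply be dropped. If $L\ge3$ and all entries of $W_2$ are negative, then $\mathcal N_W\equiv0$. This is an open set of weights, so the flow is stationary there and never stabilizes an unstable $A$.

The exponential dependence on $n$ is also necessary. It arises even when the dynamics are trivial.

**Proposition 4.** *For each $n\ge2$ there are a problem with $\mathcal P=Q=I$ and $R=1$, and a depth-three initialization with $\|\theta^0\|^2=4n+1$, with the following property. Under any discount schedule, unregularized gradient flow needs total time at least $c\,(5/3)^n/n$ to reach a $\frac12$-optimal policy. Here $c>0$ is an absolute constant.*

*Proof of Proposition 4.* Take $m=1$, $A=0$, $B=0$ and $x_0\sim N(0,I)$. Then $\hat F_\gamma=\mathbb E\,\pi_\theta(x_0)^2$ for every $\gamma$. Choose
$$K=0,\qquad W_1=\begin{pmatrix}I\\-I\end{pmatrix},\qquad W_2=(1,-1,\dots,-1),\qquad W_3=1.$$
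In coordinates, the initial policy is $\phi\big(x^{(1)}-\sum_{i\ge2}|x^{(i)}|\big)$. We have $\phi(y)^2\le e^y$, and $\mathbb Ee^{-|y|}<3/5$ for a standard normal $y$. Hence $\hat F(\theta^0)\le2(3/5)^{n-1}$. By the chain rule and Cauchy–Schwarz, at total time $s$,
$$\|\theta-\theta^0\|^2\le s\int_0^s\|\dot\theta\|^2\le2s(3/5)^{n-1}.$$

The noise-free cost from the first basis vector $e_1$ is $1+\pi_\theta(e_1)^2$. So $\pi_\theta(e_1)$ must fall from $1$ to at most $1/\sqrt2$. The initial layers have operator norms $\sqrt2$, $\sqrt{2n}$ and $1$. A displacement of norm $\zeta\le1$ therefore changes $\pi_\theta(e_1)$ by $O(\sqrt n\,\zeta)$. Thus $\|\theta-\theta^0\|^2$ must reach a constant multiple of $1/n$, and the claim follows. □

## 5. Discussion and Conclusion

The arbitrary-initialization guarantee of [1] extends to ReLU networks with a skip connection, of any depth and width and in any dimension. Near the optimum, the cost is star-convex as a function of the policy. Homogeneity transfers this property to the weights, and Lemma 4 limits how far the optimum travels as the discount factor increases.

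**Future Work.** Three questions remain.

*Sampled Gradients.* All our gradients are exact, and Theorem 3 is in continuous time. We have not proved a sample complexity bound.

*Neither Noise nor Weight Decay.* Theorem 2 uses weight decay on the network, and Theorem 3 uses exploration. We do not know whether hidden layers can be trained from every initialization with neither.

*Fewer Updates without Regularization.* Proposition 4 bounds the total time needed for a guarantee at every state. It does not exclude a polynomial number of discount updates in Algorithm 2.

## References

[1] A. Agazzi and C. Chen. Policy gradient convergence in discounted LQR. Manuscript.

[2] J.-P. Aubin and A. Cellina. *Differential Inclusions* (Springer, 1984).

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities* (Oxford University Press, 2013).

[4] J. Bolte, T. Le, and E. Pauwels. Subgradient sampling for nonsmooth nonconvex minimization. *SIAM Journal on Optimization* **33** (2023).

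[5] C. X. Chen and A. Agazzi. A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls. arXiv:2112.07612.

[6] F. H. Clarke. *Optimization and Nonsmooth Analysis* (Wiley, 1983).

[7] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics* **20** (2020).

[8] A. C. B. de Oliveira, M. Siami, and E. D. Sontag. Convergence analysis of gradient flow for overparameterized LQR formulations. *Automatica* (2025).

[9] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In: *NeurIPS* (2018).

[10] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In: *ICML* (2018).

[11] Y. Han, M. Razaviyayn, and R. Xu. Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431.

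[12] A. Lamperski. Computing stabilizing linear controllers via policy iteration. In: *IEEE Conference on Decision and Control* (2020).

[13] P. Lancaster and L. Rodman. *Algebraic Riccati Equations* (Oxford University Press, 1995).

[14] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming* **108** (2006).

[15] J. C. Perdomo, J. Umenberger, and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. In: *NeurIPS* (2021).

[16] J. A. Rodriguez-Gil and C. A. Uribe. Training dynamics and induced preconditioning of ReLU policy gradient for scalar LQR. arXiv:2604.22138.

[17] S. Shakeri, P. Baranyi, and M. Mesbahi. Hidden star-convexity in policy optimization for gain-scheduled LQR: Extended version. arXiv:2608.02493.

[18] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* **8** (1992).

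[19] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control* **11** (1966).

[20] F. Zhao, X. Fu, and K. You. Convergence and sample complexity of policy gradient methods for stabilizing linear systems. arXiv:2205.14335.

[21] Exact mirror geometry of ReLU policy gradient for homogeneously constrained LQR: The scalar case. arXiv:2612.46968.
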